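# A sharp volume estimate for the stopping test of gradient flow on latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Latent Variable Gradient Flow method looks for $m$ parameters by matching $p$ latent variables up to a tolerance $\sigma$. We ask what proportion of a box of parameters can pass this test when $p<m$. We assume that the map from parameters to latent variables is $C^1$ on the whole of $\mathbb R^m$ and that the singular values of its Jacobian lie everywhere in $[1,\kappa]$. We prove that, for small $\sigma$, the largest possible proportion is $\sigma^\delta$, where $\delta$ equals $\kappa^{-\lceil (m-p)/2\rceil}$ up to factors depending only on $m$ and $p$. The upper bound combines the flow itself with the van Kampen–Flores obstruction. The lower bound comes from a self-similar construction of smooth maps.

## 1 Introduction

Parameter identification is often regularised with the help of a population of data. In the Latent Variable Gradient Flow (LVGF) method of Boulakia, Liu and Lombardi [4], an encoder $\Psi$ trained on this population is composed with the parameter-to-output map $\varphi$. One then solves $g(\theta)=\alpha^*$, where $g=\Psi\circ\varphi:\mathbb R^m\to\mathbb R^p$ and $\alpha^*$ is the code of the measurement. The convergence result of [4] assumes that $g$ is of class $C^{1,\beta}$, that $\nabla g$ has rank $p$, and that the pseudoinverse $\nabla g^\dagger$ is bounded on $\mathbb R^m$. The algorithm stops once the latent residual falls below a tolerance $\sigma$.

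We ask how selective this stopping test is. For a linear map of rank $p$, it accepts a proportion $O(\sigma^p)$ of a box. For a non-linear map, we look for the best bound in terms of two quantities central to [4]: the bound on the pseudoinverse and the Lipschitz constant. Their product is a condition number $\kappa$. A similar question arises when two-sided gradient bounds are used to prevent feature collapse in a neural network [1].

The problem is to find a uniform estimate for sublevel sets. Two families of results are relevant.

1. Estimates of van der Corput type [6, 8, 9]. They rely on a lower bound for a fixed derivative, or on additional structure which limits the number of solutions of certain equations. Neither is available here, since the directions in which $g$ varies may rotate arbitrarily fast.

2. Porosity estimates. Our maps are Lipschitz quotients in the sense of [2], so their level sets have holes of relative size $1/\kappa$ at every scale. The usual counting of these holes leads to a bound $\sigma^\delta$ with $\delta$ of order $\kappa^{-m}$. This becomes $\kappa^{-(m-1)}$ when one uses that the holes form twisted cones, as for John domains [11]. This is the closest earlier estimate that we know.

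We prove that the correct order of $\delta$ is $\kappa^{-\lceil(m-p)/2\rceil}$. This improves on the porosity bound for all $m\ge3$ and $p<m$, and it cannot be improved further.

The exponent has a topological origin. A smooth map with bounded pseudoinverse is a fibration [15]; see [5] for a recent related structure theorem. The LVGF flow retracts the set of accepted parameters onto a contractible manifold of dimension $m-p$ and moves its points very little. This set therefore cannot contain a large copy of a complex which does not embed in $\mathbb R^{m-p}$, and the van Kampen–Flores complexes have dimension only $\lceil(m-p)/2\rceil$. The Borsuk–Ulam theorem, which underlies this argument, was used in [12] to bound the worst-case reconstruction error of autoencoders.

Section 2 states the problem and the result. Section 3 proves the upper bound and Section 4 constructs maps which show that it is sharp. One topological ingredient of the construction is proved in Appendix A.

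## 2 The stopping test

### 2.1 Problem statement

Throughout the paper, $1\le p<m$ and

$$d=m-p,\qquad k=\lceil d/2\rceil .$$

The letters $c$ and $C$ denote positive constants which depend only on $m$ and $p$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $Q=[-1,1]^m$ for the parameter box, and $\mu$ for the uniform probability measure on $Q$.

Multiplying $g$ and $\sigma$ by the same constant, we normalise the bound on $\nabla g^\dagger$ to $1$. For $\kappa\ge1$, let $\mathcal G_\kappa$ be the set of $C^1$ maps $g:\mathbb R^m\to\mathbb R^p$ such that

$$\operatorname{rank}\nabla g(\theta)=p,\qquad \|\nabla g(\theta)^\dagger\|\le1,\qquad \|\nabla g(\theta)\|\le\kappa,\qquad\forall\,\theta\in\mathbb R^m. \tag{2.1}$$

Equivalently, the $p$ singular values of $\nabla g$ lie in $[1,\kappa]$. We study

$$V(\kappa,\sigma)=\sup_{g\in\mathcal G_\kappa,\ \alpha\in\mathbb R^p}\ \mu\{\theta\in Q:\ |g(\theta)-\alpha|\le\sigma\}.$$

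### 2.2 Volume of the accepted parameters

**Theorem 2.1.** *There exist $c,C>0$ and $\sigma_0\in(0,1/3)$, depending only on $m$ and $p$, such that, for all $\kappa\ge1$ and $0<\sigma\le\sigma_0$,*

$$\sigma^{C\kappa^{-k}}\ \le\ V(\kappa,\sigma)\ \le\ \sigma^{c\kappa^{-k}}. \tag{2.2}$$

*The lower bound is achieved by a $C^\infty$ map in $\mathcal G_\kappa$, depending on $\kappa$ and $\sigma$, whose second derivatives are bounded.*

In particular, the examples satisfy all the hypotheses of the convergence result [4, Proposition 2.3].

**Corollary 2.2.** *Let $0<\rho\le1/2$ and $0<\sigma\le\sigma_0$. The infimum of the numbers $\kappa$ for which some $g\in\mathcal G_\kappa$ accepts a proportion at least $1-\rho$ of $Q$ lies between two constant multiples of*

$$\left(\frac{\log(1/\sigma)}{\rho}\right)^{1/k}.$$

This follows by taking logarithms in (2.2), since $\rho\le-\log(1-\rho)\le2\rho$. Thus a condition number of order $(\log(1/\sigma))^{1/k}$ already allows $99\%$ of the box to pass the test.

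**Remark 2.3.** *For one fixed $g\in\mathcal G_\kappa$, the accepted proportion is $O(\sigma^p)$ by the implicit function theorem. Theorem 2.1 shows that, when $\kappa$ is large, the constant in this estimate cannot be bounded in terms of $\kappa$.*

## 3 An upper bound based on the van Kampen–Flores obstruction

### 3.1 Oscillation on a set of dimension $k$

Let $x_0=0$, let $x_1,\dots,x_{d+1}$ be the first $d+1$ vectors of the canonical basis of $\mathbb R^m$, and set

$$x_{d+2}=\frac{x_0+\dots+x_{d+1}}{d+2}.$$

Let $K$ be the union of the convex hulls of all families of $k+1$ of these $d+3$ points. This set is compact and connected, contains $0$, and lies in both $[0,1]^m$ and the closed unit ball.

**Proposition 3.1.** *There exists $c_0\in(0,1]$, depending only on $m$ and $p$, such that, for all $\kappa\ge1$, $g\in\mathcal G_\kappa$ and $\alpha\in\mathbb R^p$,*

$$\max_K|g-\alpha|\ge c_0 .$$

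The proof transfers the van Kampen–Flores theorem [13] to a level set of $g$. The extra coordinate which confines the two points to a skeleton is the device used in [3].

*Proof.* For every $\epsilon>0$, there is a smooth map $\tilde g$ with $|\tilde g-g|+\|\nabla\tilde g-\nabla g\|\le\epsilon$ on $\mathbb R^m$ [10, Chapter 2]. Considering $\tilde g/(1-\epsilon)$ and letting $\epsilon\to0$, we may assume that $g$ is smooth.

For $y\in\mathbb R^p$, the vector field $\nabla g^\dagger y$ is smooth and bounded by $|y|$. Let $L(\cdot,y)$ be its flow at time $1$. Then $L$ is continuous and

$$g(L(\theta,y))=g(\theta)+y,\qquad |L(\theta,y)-\theta|\le|y|.$$

Set $R(\theta)=L(\theta,\alpha-g(\theta))$. This is the limit of the continuous-time LVGF trajectory starting at $\theta$, and

$$g(R(\theta))=\alpha,\qquad |R(\theta)-\theta|\le|g(\theta)-\alpha|. \tag{3.1}$$

For $u=(u_0,\dots,u_{d+2})$, let $u^+$ and $u^-$ be its positive and negative parts, let $\iota(u)=\sum_iu_ix_i$, and let $\ell(u)$ be the $(k+2)$-th largest coordinate of $u^+$. The set

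$$\Sigma=\Big\{(u,y)\in\mathbb R^{d+3}\times\mathbb R^p:\ \sum_iu_i=0,\ \ \frac12\sum_i|u_i|+|y|=1\Big\}$$

is the unit sphere of a normed space of dimension $m+2$. By the Borsuk–Ulam theorem, the continuous map

$$\Sigma\to\mathbb R^{m+1},\qquad (u,y)\mapsto\big(L(R(\iota(u^+)),y),\ \ell(u)\big)$$

takes the same value at some $(u,y)$ and at $(-u,-y)$.

Applying $g$ to the first component gives $\alpha+y=\alpha-y$, so $y=0$. Hence $u^+$ and $u^-$ are probability vectors with disjoint supports, and $R(\iota(u^+))=R(\iota(u^-))$. Since $2(k+2)>d+3$, one of the two supports has at most $k+1$ elements. The equality $\ell(u)=\ell(-u)$ then shows that both do. Therefore $\iota(u^\pm)\in K$, and (3.1) gives

$$|\iota(u)|\le2\max_K|g-\alpha|.$$

On the hyperplane $\sum_iu_i=0$, the kernel of $\iota$ is spanned by $(1,\dots,1,-(d+2))$. This vector has $d+2>k+1$ coordinates of the same sign. So $|\iota|$ has a positive minimum on the compact set defined by $\sum_iu_i=0$, $\sum_i|u_i|=2$ and $\ell(u)=\ell(-u)=0$. This proves the result. □

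### 3.2 Growth of the sublevel sets

Fix $g\in\mathcal G_\kappa$ and $\alpha\in\mathbb R^p$, and set $A(\sigma)=\{\theta\in Q:|g(\theta)-\alpha|\le\sigma\}$.

**Proposition 3.2.** *For $0<\sigma\le c_0/3$, we have*

$$\mu(A(3\sigma))\ge(1+c\kappa^{-k})\,\mu(A(\sigma)).$$

*Proof.* Define a probability measure $\nu$ on $K$ by choosing uniformly $k+1$ of the points $x_i$, and then barycentric coordinates. Shrinking a simplex towards one of its points shows that $\nu(B(x,t))\ge ct^k$ for $x\in K$ and $0<t\le1$.

Let $h=3\sigma/c_0\le1$ and $\theta\in A(\sigma)$. There is a diagonal matrix $J$ with diagonal entries $\pm1$ such that $\theta+hJK\subset Q$. The function

$$x\mapsto|g(\theta+hJx)-\alpha|$$

is at most $\sigma$ at $0$. By Proposition 3.1, applied to $x\mapsto g(\theta+hJx)/h$, it is at least $3\sigma$ somewhere on $K$. It therefore equals $2\sigma$ at some point of $K$. On the ball of radius $c_0/(6\kappa)$ around this point, it stays in $(\sigma,3\sigma]$. Summing over the $2^m$ possible matrices, we get

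$$\sum_J\int_K\mathbf 1_{A(3\sigma)\setminus A(\sigma)}(\theta+hJx)\,d\nu(x)\ge c\kappa^{-k}.$$

We integrate over $\theta\in A(\sigma)$. By the translation invariance of Lebesgue measure,

$$2^m\mu\big(A(3\sigma)\setminus A(\sigma)\big)\ge c\kappa^{-k}\mu(A(\sigma)).\qquad\square$$

Applying this proposition $n=\lfloor\log_3(c_0/\sigma)\rfloor$ times gives $\mu(A(\sigma))\le(1+c\kappa^{-k})^{-n}$. For $\sigma$ small enough, $n\ge c\log(1/\sigma)$, and the upper bound in (2.2) follows.

## 4 Construction of maps with large sublevel sets

We now construct maps which are very small outside thin neighbourhoods of a hierarchy of grids of codimension $k$. Each neighbourhood has relative width of order $1/\kappa$, so each scale removes a proportion of order $\kappa^{-k}$ of the box.

### 4.1 Presentation of a periodic model

Let $\mathcal O$ be the set of odd integers. For $x\in\mathbb R^m$, let $w(x)$ be the $k$-th smallest of the numbers $\operatorname{dist}(x_j,\mathcal O)$. The function $w$ is $1$-Lipschitz and vanishes on a grid of codimension $k$. The word *periodic* refers to the lattice $2\mathbb Z^m$. Functions of one real variable act on vectors coordinate by coordinate.

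For each odd integer $\lambda\ge9$, fix an increasing smooth diffeomorphism $\tau$ of $\mathbb R$ such that $\tau(u+2\lambda)=\tau(u)+2$ and

$$\tau(\lambda o+v)=o+\lambda v\qquad\text{for } o\in\mathcal O,\ |v|\le\frac1{2\lambda}. \tag{4.1}$$

Thus, if $\tau(u)$ is at distance $t\le1/2$ from $\mathcal O$, then $u$ is at distance $t/\lambda$ from $\lambda\mathcal O\subset\mathcal O$. In particular, $\tau$ maps $\{w>1/30\}$ into $\{w>1/4\}$.

**Proposition 4.1.** *There exist an odd integer $\lambda\ge9$, a smooth periodic submersion $f$ from $\Omega=\{w>1/20\}$ to $\mathbb R^p$, and a smooth family $(\Xi_t)_{0\le t\le1}$ of diffeomorphisms of $\mathbb R^m$ with the following properties. Each $\Xi_t$ commutes with translations by $2\mathbb Z^m$ and is the identity on $\{w\le1/4\}$. Moreover, $\Xi_0$ is the identity and*

$$\lambda\,f\circ\Xi_1\circ\tau=f\quad\text{on }\Omega. \tag{4.2}$$

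The proof is given in Appendix A. It is the only part of the construction which uses the inequality $d\ge2k-1$.

Set $F_t=f\circ\Xi_t$ on $\Omega$. By periodicity and compactness, on $\{w\ge1/16\}$ the maps $F_t$ and $\partial_tF_t$ are bounded by $C$, and the singular values of $\nabla F_t$ lie in $[c,C]$.

### 4.2 Description of a self-similar family

We fix the following smooth functions:

- an odd non-decreasing function $\psi$, with $\psi(y)=y$ for $|y|\le1/4$ and $\psi(y)=1/2$ for $y\ge1$;
- a function $b:\mathbb R\to[0,1]$, equal to $1$ on $[-1/16,1/16]$ and to $0$ outside $(-1/8,1/8)$;
- a function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $P(t_1,\dots,t_m)$ be the probability that at least $k$ of $m$ independent events, of probabilities $t_1,\dots,t_m$, occur. This is a polynomial, and $|\partial_jP|\le1$ on $[0,1]^m$. Fix $\eta>0$ such that

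$$\eta\lambda^2\le\frac18,\qquad m\,\|b'\|_\infty\,\eta\lambda^2\le\frac12. \tag{4.3}$$

Let $\varepsilon\in(0,\eta]$ be a parameter, which will be of order $1/\kappa$. The constants $c$ and $C$ do not depend on it.

For $a\in\mathbb Z$ and $0<r<\lambda^a$, write $u\in\mathbb R$ as $u=\lambda^ao+v$ with $o\in\mathcal O$ and $|v|\le\lambda^a$. Define

$$z_a(u,r)=\begin{cases}\psi\Big(\varepsilon\lambda^a\dfrac{2v}{r^2-v^2}\Big)&\text{if }|v|<r,\\[2mm] \dfrac12\operatorname{sign}v&\text{otherwise,}\end{cases}\qquad h_a(u,r)=o+z_a(u,r)+\frac{v}{2\lambda^a}.$$

The functions $o+z_a$, $h_a$ and $b(z_a)$ are well defined and smooth in $(u,r)$, including at $|v|=r$ and $|v|=\lambda^a$. The function $h_a(\cdot,r)$ is increasing and sends $\lambda^ao$ to $o$.

Two consecutive levels are related as follows. If $r\le2\eta\lambda^a$ and $|z_a(u,r)|\le1/8$, then

$$z_{a-1}=\frac{z_a}\lambda,\qquad \tau(h_{a-1})=o+z_a+\frac{\lambda^2v}{2\lambda^a},\qquad \frac{\lambda^2|v|}{2\lambda^a}\le\eta\lambda^2. \tag{4.4}$$

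Indeed, $|v|<r<\lambda^{a-1}$, so $u=\lambda^{a-1}(\lambda o)+v$ is the decomposition of $u$ at level $a-1$. Both arguments of $\psi$ lie in the interval where it is the identity. Finally, $h_{a-1}$ is within $1/(8\lambda)+\eta\lambda\le1/(4\lambda)$ of $\lambda o$, so (4.1) applies.

For $(\theta,r)\in\mathbb R^m\times(0,\infty)$, define the smooth function

$$\beta_a(\theta,r)=1-\chi\Big(\frac r{\eta\lambda^a}\Big)\Big[1-P\big(b(z_a(\theta_1,r)),\dots,b(z_a(\theta_m,r))\big)\Big],$$

which is understood to equal $1$ for $r\ge2\eta\lambda^a$. Let $S_a$ be the support of $1-\beta_a$.

At a point of the support of $\beta_a$, there are two possibilities. Either $r\ge\eta\lambda^a>2\eta\lambda^{a-1}$, or $r<\eta\lambda^a$ and at least $k$ coordinates satisfy $|z_a|\le1/8$, hence $|z_{a-1}|<1/16$. In both cases $\beta_{a-1}=1$ near that point. It follows that

$$\beta_a=0\quad\text{on a neighbourhood of }S_{a-1}. \tag{4.5}$$

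In particular, $S_{a-1}\subset S_a$. A given point lies outside $S_a$ when $a$ is sufficiently negative. It lies in $S_a$ when $a$ is sufficiently large, since its coordinates are then far from $\lambda^a\mathcal O$. The sets $U_a=S_a\setminus S_{a-1}$ therefore form a partition of $\mathbb R^m\times(0,\infty)$. We define $G=G_a$ on $U_a$, where

$$G_a=\lambda^aF_{1-\beta_a}(Y_a),\qquad Y_a=(1-\beta_a)\,\tau\big(h_{a-1}(\theta,r)\big)+\beta_a\,h_a(\theta,r). \tag{4.6}$$

**Lemma 4.2.** *We have $w(Y_a)\ge1/16$ on $S_a$. The map $G$ is well defined and smooth, and it coincides with $G_a$ on a neighbourhood of $U_a$.*

*Proof.* On $S_a$ we have $r\le2\eta\lambda^a<\lambda^{a-1}$, so $Y_a$ is defined and smooth near $S_a$.

Where $\beta_a<1$, at least $m-k+1$ coordinates satisfy $|z_a|>1/16$. Let $u$ be one of them. Then $h_a(u,r)$ is at distance more than $1/16$ from $\mathcal O$. The same holds for $\tau(h_{a-1}(u,r))$. Otherwise $h_{a-1}(u,r)$ would be within $1/(16\lambda)$ of some $\lambda o$. The nearest point of $\lambda^{a-1}\mathcal O$ to $u$ would then be $\lambda^ao$, with $|z_{a-1}|\le1/(16\lambda)$, and this would give $|z_a|\le1/16$.

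The maps $h_a$ and $\tau\circ h_{a-1}$ are increasing in $u$, and both send $\lambda^ao$ to $o$. Their values at $u$ thus lie between the same two consecutive odd integers. Every convex combination of these values is therefore at distance more than $1/16$ from $\mathcal O$. This proves $w(Y_a)\ge1/16$ where $\beta_a<1$, and on $S_a$ by continuity. Hence $G_a$ is defined and smooth near $S_a$.

Consider a point which is close to a given point of $U_a$ but is not in $U_a$. Since $S_{a-1}$ is closed, it lies outside $S_a$, so $\beta_a=1$ there. By (4.5), $\beta_{a+1}=0$ there, so it belongs to $U_{a+1}$. As $h_a=Y_a\in\Omega$, identity (4.2) gives

$$G=\lambda^{a+1}f\big(\Xi_1(\tau(h_a))\big)=\lambda^af(h_a)=G_a.\qquad\square$$

**Proposition 4.3.** *At every point of $U_a$ with $r\ge\varepsilon\lambda^{a-1}$, the following properties hold:*

1. *$|G|\le C\lambda^a$;*
2. *the singular values of $\nabla_\theta G$ lie in $[c,C/\varepsilon]$;*
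3. *there is $\xi\in[-1,1]^m$ such that $|\partial_rG-\nabla_\theta G\,\xi|\le C$;*
4. *the second derivatives of $G$ are bounded by $C_\varepsilon/r$, where $C_\varepsilon$ depends only on $m$, $p$ and $\varepsilon$.*

*Proof.* The first property follows from Lemma 4.2 and the bound on $F_t$.

For the second, let $q=2v/(r^2-v^2)$. Distinguishing $|v|\le r/2$ from $r/2<|v|<r$, we find

$$0<\partial_vq=\frac{2(r^2+v^2)}{(r^2-v^2)^2}\le5\,(q^2+r^{-2}).$$

The derivative $\partial_uz_a$ vanishes unless $\varepsilon\lambda^a|q|\le1$. Hence

$$0\le\partial_uz_a\le C\Big(\frac1{\varepsilon\lambda^a}+\frac{\varepsilon\lambda^a}{r^2}\Big)\le\frac C{\varepsilon\lambda^a},$$

and the same bound holds for $z_{a-1}$. Let $\Delta$ be the diagonal matrix with entries

$$\Delta_j=(1-\beta_a)\,\partial_u(\tau\circ h_{a-1})(\theta_j,r)+\beta_a\,\partial_uh_a(\theta_j,r).$$

We have $c\le\lambda^a\Delta_j\le C/\varepsilon$. Moreover,

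$$\nabla_\theta Y_a=(I+e\,\omega^T)\Delta,\qquad e=h_a-\tau(h_{a-1}),\qquad\omega_j=\frac{\partial_{\theta_j}\beta_a}{\Delta_j},$$

and $|e_j|\le2$ for all $j$.

If $\omega_j\ne0$, then $|z_a(\theta_j,r)|\le1/8$ and (4.4) applies. It gives $\Delta_j\ge\partial_uz_a(\theta_j,r)$, so $|\omega_j|\le\|b'\|_\infty$. It also gives $|e_j|\le\eta\lambda^2$. By (4.3), $|\omega\cdot e|\le1/2$. Thus $I+e\,\omega^T$ and its inverse $I-e\,\omega^T/(1+\omega\cdot e)$ are bounded by $C$.

It remains to account for the index of $F$ in (4.6). If $\nabla_\theta\beta_a\neq0$, the non-negative function $P(b(z_a))$ is not at a minimum, so it is positive. At least $k$ coordinates then satisfy $|z_a|\le1/8$. By (4.4), $w(Y_a)\le1/8+\eta\lambda^2\le1/4$, and so $\partial_tF_t(Y_a)=0$. In all cases we obtain

$$\nabla_\theta G=\nabla F_{1-\beta_a}(Y_a)\,(I+e\,\omega^T)\,\lambda^a\Delta,$$

which proves the second property.

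For the third, note that

$$\partial_rq=-\frac{2rv}{r^2+v^2}\,\partial_vq.$$

Set $\xi_j=-2rv/(r^2+v^2)$ if $\theta_j\in\lambda^{a-1}\mathcal O+v$ with $|v|<r$, and $\xi_j=0$ otherwise. At the point considered, the derivative $\mathcal D=\partial_r-\sum_j\xi_j\partial_{\theta_j}$ annihilates the functions $o+z$ and $b(z)$ of every coordinate at level $a-1$. It also does so at level $a$, because these functions are locally constant unless the two levels have the same offset $v$.

Only the linear terms of $h_{a-1}$ and $h_a$ and the factor $\chi$ contribute. Hence $\mathcal Dh_{a-1}$, $\mathcal Dh_a$ and $\mathcal D\beta_a$ are bounded by $C\lambda^{-a}$, and $|\mathcal DG|\le C$.

Finally, $G_a(\theta,r)=\lambda^aG_0(\lambda^{-a}\theta,\lambda^{-a}r)$. The map $G_0$ is periodic in $\theta$, and $S_0\cap\{r\ge\varepsilon/\lambda\}$ is compact modulo the periods. The second derivatives are thus bounded by $C_\varepsilon\lambda^{-a}\le C_\varepsilon/r$. □

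### 4.3 Choice of the radius and volume estimate

We set $g(\theta)=G(\theta,r(\theta))$ for a slowly varying function $r$. Wherever Proposition 4.3 applies,

$$\big\|\nabla g-\nabla_\theta G\,(I+\xi\,\nabla r)\big\|\le C|\nabla r|,$$

with $\nabla r$ regarded as a row vector. There is therefore a constant $\eta_1\in(0,1]$, independent of $\varepsilon$, such that the singular values of $\nabla g$ lie in $[c,C/\varepsilon]$ at such points when $|\nabla r|\le\eta_1$.

**Proposition 4.4.** *There exists $\varepsilon_0>0$, depending only on $m$ and $p$, with the following property. For $0<\varepsilon\le\varepsilon_0$ and every integer $n\ge1$, there is a smooth map $g:\mathbb R^m\to\mathbb R^p$ with bounded second derivatives, whose Jacobian has singular values in $[c,C/\varepsilon]$ everywhere, and such that*

$$\mu\{|g|\le C\lambda^{-n}\}\ge\exp(-Cn\varepsilon^k).$$

*Proof.* Assume $\varepsilon\le\min(\eta,\eta_1/4)$. Set $w_a(\theta)=\lambda^aw(\lambda^{-a}\theta)$ and

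$$r_0(\theta)=\max\Big\{\varepsilon\lambda^{-n},\ \sup_{a\in\mathbb Z}\big(2\varepsilon\lambda^a-\eta_1w_a(\theta)\big)\Big\}.$$

Since $w_a(\theta)\ge\lambda^a-\max_j|\theta_j|$, the function $r_0$ is finite. It is $\eta_1$-Lipschitz. Mollify it at radius $\varepsilon\lambda^{-n}$ and add $\varepsilon\lambda^{-n}$. This gives a smooth function $r$ with bounded second derivatives such that

$$r_0\le r\le r_0+2\varepsilon\lambda^{-n},\qquad|\nabla r|\le\eta_1.$$

Let us check that Proposition 4.3 applies at every point $(\theta,r(\theta))$. If this point lies in $U_a$, then $\beta_{a-1}=1$ there. So either $r>\eta\lambda^{a-1}\ge\varepsilon\lambda^{a-1}$, or at least $k$ coordinates are within $r$ of $\lambda^{a-1}\mathcal O$. In the second case $w_{a-1}(\theta)\le r$, and the definition of $r_0$ gives $r\ge2\varepsilon\lambda^{a-1}-r$. In both cases, $r\ge\varepsilon\lambda^{a-1}$.

The map $g=G(\cdot,r(\cdot))$ thus has the required singular values. Its second derivatives are bounded because $r\ge\varepsilon\lambda^{-n}$. It also satisfies

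$$|g(\theta)|\le C\,r(\theta)/\varepsilon. \tag{4.7}$$

Let $N$ be the largest integer with $\lambda^{-N}\ge\varepsilon/\eta_1$, and set

$$H_i=\{\theta\in Q:\ w(\lambda^i\theta)<2\lambda^{-N}\},\qquad E_l=Q\setminus\bigcup_{0\le i<l}H_i.$$

On $E_n$, the terms of the supremum defining $r_0$ are non-positive for $-n<a\le0$. They are also non-positive for $a\ge1$, since then $w_a\ge\lambda^a/2$ on $Q$. The remaining terms are at most $2\varepsilon\lambda^{-n}$. By (4.7), $|g|\le C\lambda^{-n}$ on $E_n$.

We estimate $\mu(E_n)$ by the induction used for the Lovász local lemma [7]. Expand the numbers $(\theta_j+1)/2$ in base $\lambda$. As $\lambda$ is odd, $H_i$ is, up to a null set, the following event: for at least $k$ values of $j$, the digits of ranks $i+1,\dots,i+N$ are all $0$ or all $\lambda-1$. Hence

$$\mu(H_i)\le\varrho:=\binom mk(2\lambda^{-N})^k\le C\varepsilon^k,$$

and $H_i$ is independent of $E_l$ for $l=\max(0,i-N+1)$.

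Choose $\varepsilon_0$ so that $N\ge1$ and $N\varrho\le1/4$ for all $\varepsilon\le\varepsilon_0$. We claim that $\mu(E_{i+1})\ge(1-2\varrho)\mu(E_i)$ for all $i\ge0$. Indeed, if this holds for all smaller indices, then

$$\mu(E_i)-\mu(E_{i+1})\le\mu(H_i\cap E_l)\le\varrho\,(1-2\varrho)^{-N}\mu(E_i)\le2\varrho\,\mu(E_i).$$

Therefore $\mu(E_n)\ge(1-2\varrho)^n\ge\exp(-Cn\varepsilon^k)$. □

We can now prove the lower bound in Theorem 2.1. If $\kappa$ exceeds a constant $\kappa_0$, take for $\varepsilon$ a suitable constant multiple of $1/\kappa$. A constant multiple of the map of Proposition 4.4 then belongs to $\mathcal G_\kappa$. For an integer $n\le C\log(1/\sigma)$, this map is bounded by $\sigma$ on $E_n$, and $\mu(E_n)\ge\sigma^{C\kappa^{-k}}$.

If $\kappa\le\kappa_0$, the projection onto the first $p$ coordinates accepts a proportion at least $(\sigma/\sqrt p)^p$. This is at least $\sigma^{C\kappa^{-k}}$ after increasing $C$, which completes the proof.

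## 5 Conclusion and discussion

We have determined, up to constants in the exponent, how many parameters can pass the stopping test of the LVGF method under the global bounds (2.1). The power of the condition number depends only on the number $m-p$ of directions which the latent variables leave undetermined. It changes by one for every two additional latent variables.

Our result concerns the worst case in $\mathcal G_\kappa$, and we do not claim that trained encoders resemble the maps of Section 4. It also concerns the latent test alone. The algorithm of [4] includes a projection onto the population, which may reject parameters that this test accepts.

Two questions remain open. The first is the dependence of the constants on $m$ and $p$, which the topological argument of Appendix A does not make explicit. The second is the sharp estimate when a bound on the Hölder constant of $\nabla g$ is also prescribed.

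## A Appendix

### A lemma on embeddings

The manifolds used below are open subsets of Euclidean spaces or flat tori, and finite covers of such sets. Their tangent bundles have canonical trivialisations, so the differential of a local diffeomorphism in dimension $n$ is a map into $GL_n(\mathbb R)$. We call the local diffeomorphism *untwisted* if this map is homotopic to the constant $I$. This property is preserved by composition.

We call a manifold $M$ *thin* if it has no compact component and contains a compact set $Z$ such that:

- $Z$ is a finite union of submanifolds of dimension at most $k-1$;
- for every neighbourhood of $Z$, the identity is isotopic, through embeddings $M\to M$, to an embedding into that neighbourhood.

Finite covers of thin manifolds are thin, and so are their products with $\mathbb R^p$.

The next lemma is a form of the classical uniqueness of thickenings in the stable range [16]. We derive it from the theorem of Phillips [14]: if $M$ has no compact component, the differential is a weak homotopy equivalence from the space of submersions $M\to M'$ to the space of fibrewise surjective bundle maps $TM\to TM'$.

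**Lemma A.1.** *Let $M$ and $M'$ be manifolds as above, of the same dimension $n$, with $M$ thin.*

1. *If $n\ge2k-1$, every continuous map $M\to M'$ is homotopic to an untwisted embedding.*
2. *Suppose that $n\ge2k$ and that $e_0,e_1:M\to M'$ are homotopic untwisted embeddings. For each compact subset of $M$, there is a compactly supported isotopy $(\Xi_t)$ of $M'$, starting at the identity, such that $\Xi_1\circ e_0=e_1$ on that subset.*

*Proof.* Here the space of bundle maps is the space of continuous maps $M\to M'\times GL_n(\mathbb R)$. In the first case, the theorem of Phillips gives an untwisted local diffeomorphism $e$ in the prescribed homotopy class. In the second, it gives a path $(e_t)$ of local diffeomorphisms from $e_0$ to $e_1$. We restrict these maps to a relatively compact neighbourhood of $Z$, on which the path may be taken smooth.

Pairs of distinct points of $Z$ form a finite union of manifolds of dimension at most $2k-2$. If $n\ge2k-1$, transversality provides a $C^1$-small perturbation of $e$ which is injective on $Z$. Adding the parameter $t$ raises the dimension to at most $2k-1$. So, if $n\ge2k$, we can perturb the path, keeping its endpoints, so that every $e_t$ is injective on $Z$.

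A local diffeomorphism which is injective on a compact set is an embedding on a neighbourhood of that set. By compactness, this neighbourhood may be chosen independently of $t$. Let $s$ be an embedding of $M$ into it which is isotopic to the identity.

In the first case, $e\circ s$ is the required embedding. In the second, we obtain isotopies from $e_0$ to $e_0\circ s$, then to $e_1\circ s$, and then to $e_1$. The isotopy extension theorem [10, Chapter 8] concludes the proof. □

### Proof of Proposition 4.1 (existence of the periodic model)

*Two thickenings of the same polyhedron.* For $0<s<1$, let $X_s=\{w>s\}/2\mathbb Z^m$, and let $Z=\{w=1\}/2\mathbb Z^m$. The set $Z$ consists of the points of the torus with at least $m-k+1$ zero coordinates. It is a compact polyhedron of dimension $k-1$.

The flow of $\dot u=-\sin\pi u$, acting on each coordinate, shows that $X_s$ is thin. The inclusion $Z\subset X_s$ is also a homotopy equivalence. To see this, deform the identity of $[-1,1]$ linearly to the continuous map which vanishes on $[-1+s,1-s]$, fixes $\pm1$, and is affine on the two remaining intervals. Applied to each coordinate, this deformation preserves $X_s$ and $Z$, and its final map sends $X_s$ into $Z$.

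Since $d\ge2(k-1)+1$, the polyhedron $Z$ embeds piecewise linearly in $\mathbb R^d$. Triangulate $\mathbb R^d$ so that its image is a full subcomplex. Let $\phi$ be affine on each simplex, equal to $0$ at the vertices of this subcomplex and to $1$ at the other vertices. The open sets

$$D=\{\phi<1/2\},\qquad D'=\{\phi<1/4\}$$

deformation retract onto the image of $Z$, and $D'$ is relatively compact in $D$.

The manifold $D$ is thin. Indeed, if $0<\phi(x)<1$, the smallest simplex containing $x$ has vertices $v_0$ and $v_1$ with $\phi(v_0)=0$ and $\phi(v_1)=1$. The derivative of $\phi$ along $v_0-v_1$ equals $-1$ on every simplex containing $x$. A partition of unity then gives a smooth vector field on $\{0<\phi<1\}$ along which $\phi$ decreases at unit speed. After a cut-off near $\{\phi=0\}$, its flow moves $D$ into any prescribed neighbourhood of that set.

*Definition of $f$.* Put $X=X_{1/30}$ and $X'=X_{1/4}$. The manifolds $X$, $X'$ and $D\times\mathbb R^p$ are thin, have dimension $m\ge2k$, and are homotopy equivalent to $Z$. By the first part of Lemma A.1, there are untwisted embeddings

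$$i:D\times\mathbb R^p\to X',\qquad e:X\to D\times\mathbb R^p$$

which are homotopy equivalences and such that $e\circ i$ is homotopic to the identity. By the second part, after composing $e$ with a diffeomorphism isotopic to the identity, we may assume that

$$e\circ i=\mathrm{id}\quad\text{on }D'\times\{|y|\le1\}. \tag{A.1}$$

Write $e=(e',f)$. Then $f:X\to\mathbb R^p$ is a submersion. Choose an odd integer $\lambda\ge9$ such that $|f|\le\lambda$ on the compact set $\{w\ge1/20\}/2\mathbb Z^m$.

*Definition of $\Xi_t$.* Let $\widetilde X=\{w>1/30\}/2\lambda\mathbb Z^m$, which is a finite cover of $X$. Since $e':X\to D$ is a homotopy equivalence, this cover is the pull-back of a finite cover $\widetilde D\to D$. Thus $e$ lifts to an untwisted embedding

$$(\tilde e,f):\widetilde X\to\widetilde D\times\mathbb R^p,$$

where $\tilde e$ is a homotopy equivalence.

The map $\tau$ induces an embedding $\widetilde X\to X'$, which is untwisted because its differential is diagonal and positive. We apply the first part of Lemma A.1 in dimension $d\ge2k-1$. As $i$ and $\tilde e$ are homotopy equivalences, we can choose an untwisted embedding $j:\widetilde D\to D'$ such that

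$$\hat\tau=i\circ(j\circ\tilde e,\ f/\lambda):\widetilde X\to X'$$

is homotopic to $\tau$. The map $\hat\tau$ is an untwisted embedding. By (A.1), $f\circ\hat\tau=f/\lambda$ on $\{w\ge1/20\}$.

The second part of Lemma A.1 gives a compactly supported isotopy $(\Xi_t)$ of $X'$ with $\Xi_1\circ\tau=\hat\tau$ on $\{w\ge1/20\}/2\lambda\mathbb Z^m$. Extend it by the identity to the torus and lift it to $\mathbb R^m$, starting from the identity. The lifted maps commute with translations by $2\mathbb Z^m$ and fix every point of $\{w\le1/4\}$. Regarding $f$ as a periodic function, we obtain (4.2). □
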